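# Go-With-The-Winner Without Witness Trees: A Short Proof of Convergence When Caches Are Not Too Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the GoWithTheWinner algorithm for content delivery, each user tries $\sigma$ random servers and keeps the first one that returns $\tau$ consecutive cache hits. Liu, Sitaraman and Towsley studied $n$ users and $n$ LRU caches of size $\kappa$, with $\tau=\Theta(\log^{\kappa+1}n)$. For fixed $\sigma\ge2$ and $\kappa$ above a suitable constant, they showed that with high probability all users quickly reach a 100% hit rate. We give a short, self-contained proof for every fixed $\sigma\ge2$ and every $\kappa\ge\sigma$. The idea is that a server can stay overbooked for long only if its neighborhood grows faster than neighborhoods in a random graph do. We also show that some lower bound on $\kappa$ is necessary, and that ours is the best possible for $\sigma=2$.

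## I. Introduction

A content delivery network keeps copies of web objects on servers close to its users. A download is fast when the chosen server has the object in its cache, and slow when the server must fetch it from a distant origin. Users should therefore be spread over the servers so that no server is asked for more objects than it can hold. In *client-side server selection*, they must achieve this without coordination, knowing only how their own requests have fared.

### A. The Go-With-The-Winner paradigm

Liu, Sitaraman and Towsley [1] modeled a natural strategy: try a few random servers at once, and commit to one that performs well. Their main result [1, Theorem 3] concerns $n$ users, $n$ servers with caches of size $\kappa$, and $\sigma\ge2$ candidates per user. A user commits after $\tau=\Theta(\log^{\kappa+1}n)$ consecutive hits. The result says that, with probability $1-n^{-\Omega(1)}$, all users have a 100% hit rate from time

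$$T=O\!\left(\frac{\kappa}{\log(\kappa+1)}(\log n)^{\kappa+1}\log\log n\right) \tag{1}$$

onward. The statement in [1] puts no condition on $\kappa$. Its proof, written for $\sigma=2$, assumes that $\kappa$ is at least a large enough constant, and in particular that $\kappa>2e-1$. That proof builds a witness tree, prunes repeated servers, selects distinct users among the pruned edges, and sums over all shapes and labelings of the result.

### B. Our contributions

*(1)* In Section II-C we obtain (1) for every fixed $\sigma\ge2$ and every $\kappa>\sigma$, constant or not, with failure probability at most $n^{-1+o(1)}$. This includes the whole range proved in [1].

The proof compares two growth rates. In the graph of candidate choices, neighborhoods grow by a factor of about $\sigma(\sigma-1)$ per step, up to a polylogarithmic head start. Around a server that stays overbooked, they must grow by a factor of $\kappa(\sigma-1)$ per step. The larger rate overtakes the head start in $O(\log\log n)$ steps. The upper bound comes from one breadth-first search, and the lower bound from two edge counts. Nothing is enumerated or pruned. We also do without the branching-process recursion and the component-size theorem used in analyses of the related peeling process (Section III).

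*(2)* In Section II-D we extend the result to $\kappa=\sigma$. We also show that, under uniform content popularity, it fails for $(\sigma,\kappa)=(2,1)$ and for fixed $\sigma\ge30\kappa$. The first contribution does not depend on this section.

## II. Hit Rate Maximization for Web Content

### A. Problem Formulation

We use the model of [1]. There are $n$ users, $n$ servers and $n$ content items. User $u$ wants one item $a_u$. In [1] the items are drawn independently from a power law with exponent $\alpha\ge0$. Our convergence results hold for every assignment of items, so we regard the assignment as fixed.

Users issue requests according to independent Poisson processes of constant rate $\lambda$. Each server has an LRU cache, which holds the $\kappa$ distinct items most recently requested from it. A request is a *hit* if its item is in the cache.

Each user $u$ independently picks a uniformly random set $S_u$ of $\sigma$ servers, its *candidates*. The *minmax hit rate* $H(t)$ is the minimum, over users, of the best hit probability offered at time $t$ by a server that the user is still using.

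Throughout, $\sigma\ge2$ is fixed, $n$ is large, logarithms are natural, and $\tau=\Theta(\log^{\kappa+1}n)$. The cache size $\kappa$ may depend on $n$, and no implied constant depends on $\kappa$.

### B. The GoWithTheWinner Algorithm

Each user $u$ acts as follows.

1. While *undecided*, it sends each request to every server in $S_u$.
2. As soon as one of these servers has returned $\tau$ consecutive hits, $u$ *decides* on that server, breaking ties arbitrarily. It sends all later requests to that server alone.

### C. Analysis of Algorithm GoWithTheWinner

*Definitions.* Let $G$ be the bipartite graph that joins each user to its $\sigma$ candidates. This graph does not change with time. An undecided user is *attached* to all its candidates, and a decided user only to its chosen server. A server is *overbooked* if its attached users want more than $\kappa$ distinct items. Attachments are never added, so a server that is overbooked now was overbooked at all earlier times. We divide time into *phases* of length $\delta=2\tau/\lambda$.

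LRU evicts an item only when $\kappa$ other items have been requested since its last request. This gives the following property.

> **Retention.** Once a server is not overbooked, an item requested from it by an attached user stays in its cache forever.

The next two lemmas say that users avoid bad servers and recognize good ones. They play the roles of Lemmas 1 and 2 of [1], and we prove them from scratch.

**Lemma 1.** *With probability at least $1-n^{-2+o(1)}$, no user decides on an overbooked server during the first $n$ phases.*

*Proof.* Let $D=\lceil3\log n/\log\log n\rceil$. The probability that some server has degree at least $D$ in $G$ is at most $n\binom nD(\sigma/n)^D\le n\sigma^D/D!=n^{-2+o(1)}$. Fix a graph $G$ with no such server.

Take a server $s$ of degree $d$ and distinct neighbors $v_1,\dots,v_\kappa,u$ of $s$. Write down a name each time a neighbor of $s$ issues a request, whether or not it is still attached to $s$. The names are independent and uniform over the $d$ neighbors. Cutting the list after each occurrence of $u$ gives independent blocks, one per request of $u$. Call a request of $u$ *spoiled* if its block ends with $v_1\cdots v_\kappa u$. This has probability $\sum_{j\ge0}(1-1/d)^jd^{-\kappa-1}=d^{-\kappa}$. So a given run of $\tau$ consecutive requests of $u$ contains no spoiled one with probability at most

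$$\exp(-\tau/D^\kappa)=\exp\big(-\Omega(\log n)\,(\log n/D)^\kappa\big)=n^{-\omega(\kappa)}.$$

By a Chernoff bound, with probability $1-n^{-\omega(1)}$ no user issues more than $3n\tau$ requests in $n$ phases. There are at most $n^{\kappa+2}\cdot3n\tau=n^{O(\kappa)}$ ways to choose $s,v_1,\dots,v_\kappa,u$ and a run among the first $3n\tau$ requests of $u$. Hence, with probability $1-n^{-\omega(1)}$, the run contains a spoiled request for every such choice.

Now suppose that $u$ decides on an overbooked server $s$ during these phases. Then $s$ has users $v_1,\dots,v_\kappa$, attached from the start until now, whose items differ from each other and from $a_u$. Every request of $u$ that they have spoiled so far was a miss at $s$. So one of the last $\tau$ requests of $u$ was a miss at $s$, a contradiction. ∎

**Lemma 2.** *With probability $1-n^{-\omega(1)}$, the following holds for all $0\le i<n$. Every user with a candidate that is not overbooked at time $i\delta$ has decided by time $(i+1)\delta$.*

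*Proof.* The number of requests by one user in one phase is Poisson with mean $2\tau$. So, with probability $1-n^2e^{-\Omega(\tau)}=1-n^{-\omega(1)}$, every user issues at least $\tau+1$ requests in each of the first $n$ phases. By retention, a candidate that is not overbooked at the start of a phase answers all but the first of an undecided user's requests in that phase with a hit. The user therefore cannot remain undecided. ∎

**Theorem 3.** *Let $\sigma\ge2$ be fixed, let $\kappa>\sigma$, and let $\tau=\Theta(\log^{\kappa+1}n)$. There is a time*

$$T=O\!\left((\log n)^{\kappa+1}\Big(1+\frac{\log\log n}{\log(\kappa+1)}\Big)\right)$$

*such that, with probability at least $1-n^{-1+o(1)}$, every user has decided by time $T$ and every later request is a hit. In particular, $H(t)=100\%$ for all $t\ge T$, and $T$ satisfies (1).*

The proof is in Appendix A.

### D. The case when $\kappa\le\sigma$

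When $\kappa=\sigma$, the two growth rates coincide. The tie can be broken by ignoring servers that have too few users ever to be overbooked.

**Theorem 4.** *Theorem 3 also holds for $\kappa=\sigma$.*

The condition on $\kappa$ cannot be dropped altogether.

**Theorem 5.** *Let the items be drawn uniformly ($\alpha=0$), and let $\sigma,\kappa$ be constants with $(\sigma,\kappa)=(2,1)$ or $\sigma\ge30\kappa$. With probability $1-o(1)$, the algorithm does not reach, within $n$ phases, a state in which every user has decided on a server with a 100% hit rate.*

The proofs are in Appendices B and C. Thus the condition $\kappa\ge\sigma$ is exact for two choices, and tight up to a constant factor in general.

## III. Related work

The model, the algorithm, the convergence theorem and the reduction to rounds through two lemmas are due to Liu, Sitaraman and Towsley [1]. After this reduction, the algorithm resembles the collision protocol for parallel balls-into-bins games. Stemann [2] analyzed that protocol with witness trees, and Schickinger and Steger [3] gave a unified treatment of such arguments.

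The same process is studied as *parallel peeling*, in which all low-degree vertices of a random hypergraph are deleted in each round. Jiang, Mitzenmacher and Thaler [4] proved that $O(\log\log n)$ rounds suffice below the core threshold. They first show, following Voll, that neighborhoods have polylogarithmic size. They then couple a neighborhood to a Poisson branching process, solve a recursion for the survival probability, amplify the resulting bound, and treat a repeated vertex by cases. Gao [5] gave a short proof that rests on a result of Achlioptas and Molloy [6]: after a constant number of rounds, all components have size $O(\log n)$. Both analyses reach the exact core threshold, which for $\sigma\ge3$ allows some values $\kappa<\sigma$. Our argument does not cover those values.

The ingredients of our proof are known. Step (1) of Appendix A is a standard exploration. It appears in [4] with a cruder growth rate, and bounds with the sharp rate are common for sparse random graphs; see, for example, [7]. The principle behind step (2), that sparsity forces successive layers to change size geometrically, is used by Gao [5] and by Dahlgaard, Knudsen, Rotenberg and Thorup [8, Lemma 3]. Both combine it with a bound on component sizes. Our observation is that, once both growth rates are computed sharply, the preliminary bound on neighborhoods already finishes the proof.

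## IV. Conclusion

For a fixed number $\sigma\ge2$ of choices and caches of size $\kappa>\sigma$, GoWithTheWinner converges quickly for a simple reason. A long-lived overload needs $\kappa$ further users at each server it involves, while the random graph supplies only $\sigma$ on average. A small refinement handles $\kappa=\sigma$. It would be interesting to know whether an equally short comparison reaches the exact threshold for $\sigma\ge3$.

## Appendix

### A. Proof of Theorem 3

Let $\mu=\sigma+\frac12$, so that $\mu<\kappa$, and set

$$R=\left\lceil\frac{3\log\log n}{\log(\kappa/\mu)}\right\rceil,\qquad b_i=\big(\mu(\sigma-1)\big)^i\log^2n,\qquad N=3b_R.$$

Since $\sigma$ is fixed, $R=O(1+\log\log n/\log(\kappa+1))$ and $N=n^{o(1)}$. Since $\mu(\sigma-1)\ge3/2$, we have $b_0+\dots+b_R\le N$. We take $T=(R+1)\delta$.

**(1) Neighborhoods grow slowly.** Fix a server $s$, and let $B_s$ be the ball of radius $2R$ around $s$ in $G$. We claim that, with probability at least $1-n^{-2+o(1)}$,

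$$B_s\text{ has at most }N\text{ servers and is a tree plus at most one edge.} \tag{2}$$

Let $L_i$ be the set of servers at distance $2i$ from $s$. Reveal $B_s$ by *opening* the servers of $L_0,\dots,L_{R-1}$ in order. To open a server, find all its users not found before, and then *read* the other $\sigma-1$ candidates of each, one at a time in random order. Abandon the search if the users found from some level $L_i$ ever outnumber $\mu b_i$. Until that happens, $|L_i|\le b_i$ at every level, so there are at most $N$ reads and at most $N$ servers seen.

Given the search so far, the candidate sets of the unfound users are independent uniform $\sigma$-subsets of the unopened servers. The number of users found from $L_i$ is therefore dominated by a binomial variable with mean $n\sigma b_i/(n-N)=(\sigma+o(1))b_i$. By a Chernoff bound, it exceeds $\mu b_i$ with probability $e^{-\Omega(b_i)}$. As $b_i\ge\log^2n$, the search is abandoned with probability $n^{-\omega(1)}$.

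Call a read a *repeat* if it returns a server already seen. Given the past, each read is uniform over at least $n-N$ servers, so it is a repeat with probability at most $N/(n-N)$. Two repeats thus occur with probability at most $N^4/(n-N)^2=n^{-2+o(1)}$. Every revealed edge other than a repeat brings in a new vertex. This proves the claim.

From now on, assume that (2) holds for all $n$ servers and that the conclusions of Lemmas 1 and 2 hold. This has probability at least $1-n^{-1+o(1)}$. The rest of the proof is deterministic.

**(2) A lasting overload forces fast growth.** Let $V_j$ be the set of servers overbooked at time $j\delta$. For $1\le j\le R$,

$$\text{each server in }V_j\text{ has at least }\kappa+1\text{ neighbors }u\text{ with }S_u\subseteq V_{j-1}. \tag{3}$$

Indeed, the server has at least $\kappa+1$ attached users at time $j\delta$. They are undecided by Lemma 1, so all their candidates lie in $V_{j-1}$ by Lemma 2.

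Suppose that $s\in V_R$, and put $A_0=\{s\}$. Given $A_i\subseteq V_{R-i}$ with $i<R$, let $F_i$ be the set of users adjacent to $A_i$ whose candidates all lie in $V_{R-i-1}$. Let $A_{i+1}$ be the set of all their candidates.

These sets lie in $B_s$, and by (2) no subgraph of $B_s$ has more edges than vertices. Apply this to the edges between $A_i$ and $F_i$, using (3), and then to the edges between $F_i$ and $A_{i+1}$:

$$(\kappa+1)|A_i|\le|A_i|+|F_i|,\qquad \sigma|F_i|\le|F_i|+|A_{i+1}|.$$

Hence $|A_{i+1}|\ge\kappa(\sigma-1)|A_i|$.

**(3) Comparing the two rates.** If $V_R$ is nonempty, we obtain

$$\big(\kappa(\sigma-1)\big)^R\le|A_R|\le N=3\big(\mu(\sigma-1)\big)^R\log^2n.$$

This is impossible for large $n$, because $(\kappa/\mu)^R\ge\log^3n$. So no server is overbooked at time $R\delta$, and by Lemma 2 every user has decided by time $T$. By Lemma 1, each user's chosen server was not overbooked at the request on which the user decided. By retention, its item stays in that cache forever. ∎

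### B. Proof of Theorem 4

Fix $\mu$ with $\sigma(1-e^{-\sigma})<\mu<\sigma=\kappa$, and define $R$, $b_i$ and $N$ as before. We still have $\mu(\sigma-1)\ge3/2$.

Change the levels of the search as follows. A server read while opening $x\in L_i$ joins $L_{i+1}$ if $x$ has degree at least 3 and the server is not already in a level. Abandon the search at the second repeat, or if $L_i$ finds more than $2\sigma b_i$ users, or if $|L_{i+1}|>b_{i+1}$. The search makes $n^{o(1)}$ reads, so the estimates of step (1) bound the probability of the first two causes by $n^{-2+o(1)}$.

For the third cause, let $X_x$ be the number of users found by opening $x$. Let $f(k)=k$ for $k\ge2$ and $f(0)=f(1)=0$. The degree of $x$ is $X_x$ plus the number of times $x$ was read, and at most one opened server was read twice. Therefore

$$|L_{i+1}|\le(\sigma-1)\Big(1+\sum_{x\in L_i}f(X_x)\Big).$$

Given the past, each $X_x$ is dominated by a binomial variable $X$ with $n$ trials and mean $\sigma+o(1)$. The function $f$ is nondecreasing, $\mathbb E f(X)\to\sigma(1-e^{-\sigma})<\mu$, and $\mathbb E e^{X}=O(1)$. So there are constants $\theta>0$ and $0<\mu'<\mu$ with $\mathbb E e^{\theta f(X)}\le e^{\theta\mu'}$. By Markov's inequality, the sum of at most $b_i$ terms above exceeds $\mu b_i-1$ with probability $e^{-\Omega(b_i)}$.

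Thus, with probability at least $1-n^{-2+o(1)}$, the levels hold at most $N$ servers in total and the revealed graph is a tree plus at most one edge.

It remains to check that the sets of step (2) are revealed. Suppose that $A_i\subseteq L_0\cup\dots\cup L_i$ with $i<R$. Each $u\in F_i$ is then found by opening one of its candidates in these levels. That candidate lies in $V_{R-i-1}$, so its degree is at least $\kappa+1\ge3$. Hence all edges of $u$ are revealed, and $A_{i+1}\subseteq L_0\cup\dots\cup L_{i+1}$. Steps (2) and (3) now apply with the revealed graph in place of $B_s$. ∎

### C. Proof of Theorem 5

The number of distinct items wanted has mean $(1-1/e+o(1))n$. By the bounded differences inequality, it is at least $0.62n$ with probability $1-o(1)$. Without looking at $G$, choose one user for each wanted item, and call these users *representatives*.

Let $(\sigma,\kappa)=(2,1)$. In an optimal state, the representatives must use distinct servers. View each representative as a random edge joining its two candidates. With probability $1-o(1)$, at least $0.6n$ of these edges are distinct. For constant $c>1/2$, a uniformly random graph with $n$ vertices and at least $cn$ edges has, with probability $1-o(1)$, a component with more edges than vertices [9]. The representatives in that component cannot use distinct servers, so no optimal state exists.

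Now let $\sigma\ge30\kappa$ and $k=\lceil n/(10\kappa)\rceil$. Suppose that all users decide within $n$ phases. By Lemma 1, we may assume that none decides on an overbooked server, so each server is chosen by at most $\kappa$ representatives. There is then a first moment at which the decided representatives occupy exactly $k$ servers.

These $k$ servers are not overbooked. So at most $\kappa k$ representatives are attached to them, including all the decided ones. The other representatives, at least $n/2$ in number, are undecided and have no candidate among these servers. But the probability that $G$ has $k$ servers and at least $n/2$ users with no edge between them is at most

$$4^n(1-k/n)^{\sigma n/2}\le4^ne^{-\sigma n/(20\kappa)}\le\big(4e^{-3/2}\big)^n=o(1).$$

∎
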